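# Strong convergence without demiclosedness for split systems of variational inequalities, minimization and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an inertial anchored algorithm, in real Hilbert spaces, for finding a common solution of a split general system of variational inequalities with inverse strongly monotone mappings (in the usual parameter range), a convex minimization problem and finitely many fixed point problems. The fixed point mappings may be quasi-pseudocontractive, and demiclosedness is replaced by a condition that we call directional closedness. It holds for every demicontinuous mapping, and for every quasi-nonexpansive mapping that is closed or whose fixed point set has an interior point. If a common solution exists, the iterates converge strongly to the one nearest to the anchor, for any bounded inertial parameters. The work per step is bounded, and an infinite but arbitrarily sparse set of earlier iterates is stored. We prove two converses for this algorithm. Directional closedness is necessary for convergence under vanishing errors. With the standard cuts for quasi-nonexpansive mappings and nonnegative inertia, every deterministic rule that keeps only finitely many iterates permanently fails for some smooth quasi-nonexpansive mapping of $\ell_2$. We apply the results to split feasibility problems with continuous quasiconvex constraints.

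**Keywords.** Split general system of variational inequalities; quasi-nonexpansive mapping; demiclosedness; inertial method; strong convergence.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $D:H_1\to H_2$ is a bounded linear operator. The split feasibility problem of Censor and Elfving [7] asks for a point
$$x^*\in C\quad\text{with}\quad Dx^*\in Q. \tag{1.1}$$
Additional constraints are often described by the fixed point set $F(T)$ of a mapping $T:C\to C$. For $\kappa\ge0$, consider the inequality
$$\langle y-Ty,\,y-p\rangle\ge\kappa\|y-Ty\|^2,\qquad y\in C,\ p\in F(T). \tag{1.2}$$
We call $T$

1. *quasi-nonexpansive* if $F(T)\ne\emptyset$ and (1.2) holds with $\kappa=\frac12$, which means that $\|Ty-p\|\le\|y-p\|$;
2. *quasi-pseudocontractive* if $F(T)\neq\emptyset$ and (1.2) holds with $\kappa=0$;
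3. *demiclosed* if $y_n\rightharpoonup q$ and $y_n-Ty_n\to0$ imply $Tq=q$;
4. *closed* if $y_n\to q$ and $y_n-Ty_n\to0$ imply $Tq=q$;
5. *demicontinuous* if $y_n\to q$ implies $Ty_n\rightharpoonup Tq$.

A mapping $A$ is *$a$-inverse strongly monotone*, where $a>0$, if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ on its domain.

Given $A,B:C\to H_1$ and $\lambda,\mu>0$, the general system of variational inequalities of Ceng, Wang and Yao [6] is to find $(x^*,y^*)\in C\times C$ such that
$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad(x\in C). \tag{1.3}$$
In the split version, due to Siriyan and Kangtunyakarn [23], the pair $(Dx^*,Dy^*)$ must also solve the corresponding system on $Q$ with data $\bar A,\bar B,\bar\lambda,\bar\mu$. We assume throughout that $A,B,\bar A,\bar B$ are inverse strongly monotone with constants $a,b,\bar a,\bar b$, and that
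$$0<\lambda<2a,\qquad 0<\mu<2b,\qquad 0<\bar\lambda<2\bar a,\qquad 0<\bar\mu<2\bar b.$$
Writing $P$ for metric projections, put
$$G_C=P_C(I-\lambda A)P_C(I-\mu B),\qquad G_Q=P_Q(I-\bar\lambda\bar A)P_Q(I-\bar\mu\bar B),$$
$$\Omega=\{x\in F(G_C):Dx\in F(G_Q)\}.$$
If the split system is solvable, then $\Omega$ is the set of first components of its solutions (Lemma 2.1).

Let $f:H_1\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $J$ be its proximal mapping with a fixed positive parameter. Then $J$ is nonexpansive and $F(J)=\operatorname{argmin}f$. Given $T_1,\dots,T_N:C\to C$, we seek a point of
$$\Gamma=\Omega\cap\operatorname{argmin}f\cap\bigcap_{i=1}^NF(T_i).$$
Abass, Aremu, Jolaoso and Mewomo [1] approached this problem by combining Halpern's iteration with the inertial extrapolation of Polyak [21] and of Alvarez and Attouch [2]. Their main result can be stated as follows.

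**Theorem 1.1** (as asserted in [1, Theorem 3.1]). *Let the $T_i$ be quasi-nonexpansive, let $\Gamma\neq\emptyset$, and let $\lambda,\mu<2\min\{a,b\}$ and $\bar\lambda,\bar\mu<2\min\{\bar a,\bar b\}$. For $u\in C$ and positive weights $k_i$ with sum one, let*
$$\begin{cases}
y_n=J(x_n+\theta_n(x_n-x_{n-1})),\\
u_n=G_C(y_n-\eta_nD^*(I-G_Q)Dy_n),\\
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nP_C\big(I-\lambda_n\sum_ik_i(I-T_i)\big)u_n,
\end{cases}\tag{1.4}$$
*where $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one, $\eta_n$ stays in a compact subset of $(0,\|D\|^{-2})$, $0<\lambda_n<1$ and $0\le\theta_n\le\theta<1$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\sum\lambda_n=\infty$, $0<\liminf\gamma_n\le\limsup\gamma_n<1$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. Then $x_n\to P_\Gamma u$.*

The proof in [1] uses demiclosedness of the $T_i$, although the statement omits it. Without that hypothesis the assertion is false, both on the real line and for $C^\infty$ mappings of $\ell_2$ (Examples 4.2 and 4.3).

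Demiclosedness is the standard assumption for Halpern and viscosity methods [13, 19]. A condition of the same kind underlies the hybrid methods based on Haugazeau's projection onto two half-spaces [3, 15, 20]. Extensions to quasi-pseudocontractive mappings usually require a Lipschitz constant as well [9]; see [11] for an inertial method that also treats a minimization problem.

The closest results we know that avoid demiclosedness concern the shrinking projection method of Takahashi, Takeuchi and Kubota [25] and the monotone hybrid method. These converge for closed quasi-nonexpansive mappings [22, 24]. However, their $n$th step projects onto a set with about $n$ linear constraints, and without closedness they can fail even on the real line.

Our main result, Theorem 3.1, improves on both groups of results.

- It covers every problem of Theorem 1.1 in which the $T_i$ are demiclosed or merely closed. It also covers arbitrary quasi-nonexpansive mappings whose fixed point sets have interior points, and demicontinuous quasi-pseudocontractions with no Lipschitz condition or line search.
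- Each step evaluates each $T_i$ once and ends with an explicit projection onto two half-spaces. The number of stored iterates may tend to infinity as slowly as one wishes.

Theorems 3.5 and 3.6 show that the hypothesis on the mappings and the storage requirement are both necessary for this algorithm, in the senses stated there. Example 4.4 shows that no deterministic method can treat all quasi-nonexpansive mappings.

Several ingredients are known. The final projection is Haugazeau's [15], and the alternative for inconsistent problems follows Bauschke and Combettes [3]. The Cauchy estimate is that of the shrinking and monotone hybrid methods [22, 24, 25]. Inertia in hybrid methods appears in [10], and we avoid $\|D\|$ as in [18]. Our averaging of unit directions is related to Blackwell's approachability argument [4] and to Konnov's combined relaxation methods [17]. To our knowledge, the convergence theorem under directional closedness, the sparse storage and the two converses are new.

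## 2. Preliminaries

We use the characterization $\langle x-P_Cx,z-P_Cx\rangle\le0$, $z\in C$, of the projection, and the fact that nonexpansive mappings satisfy (1.2) with $\kappa=\frac12$. We write $\operatorname{sgn}v=v/\|v\|$ for $v\ne0$, and we set $\operatorname{sgn}0=0$ and $\operatorname{dist}(x,\emptyset)=\infty$.

**Lemma 2.1** (cf. [6, 23]). *The mappings $G_C$ and $G_Q$ are nonexpansive. If the split system has a solution, then $\Omega$ is the set of first components of its solutions.*

*Proof.* Put $U=P_C(I-\mu B)$ and $\bar U=P_Q(I-\bar\mu\bar B)$. Firm nonexpansiveness of $P_C$ gives
$$\|Ux-Ux'\|^2\le\|x-x'\|^2-\mu(2b-\mu)\|Bx-Bx'\|^2-\|(x-Ux)-(x'-Ux')-\mu(Bx-Bx')\|^2 .$$
The other three factors satisfy analogous inequalities, so $G_C$ and $G_Q$ are nonexpansive.

System (1.3) says that $x^*\in F(G_C)$ and $y^*=Ux^*$. The first components of solutions of the split system are therefore the points $x\in\Omega$ with $DUx=\bar UDx$. For $x,x'\in F(G_C)$ we have $\|x-x'\|\le\|Ux-Ux'\|$, so the inequality above yields $x-Ux=x'-Ux'$. Likewise, $I-\bar U$ is constant on $F(G_Q)$. Hence $DU-\bar UD$ is constant on $\Omega$, and it vanishes there if a solution exists. ∎

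**Lemma 2.2** (Haugazeau [15]; see [3]). *Let $u,x,v\in H_1$, $\|v\|=1$ and $\Delta>0$. Put*
$$W=\{z:\langle u-x,z-x\rangle\le0\},\qquad K=\{z:\langle v,z-x\rangle\le-\Delta\},$$
*$c=\langle u-x,v\rangle$ and $\beta=\|u-x\|^2-c^2$. Then $W\cap K=\emptyset$ exactly when $\beta=0>c$. Otherwise $P_{W\cap K}u=\alpha u+(1-\alpha)x-\eta v$, where*
$$(\alpha,\eta)=\begin{cases}(1,\ c+\Delta),&\beta\le c\Delta,\\ (c\Delta/\beta,\ \Delta\|u-x\|^2/\beta),&\beta>\max\{0,c\Delta\}.\end{cases}$$

**Definition 2.3.** A mapping $T:C\to C$ is *directionally closed* if
$$y_n\in C,\qquad y_n\to q,\qquad \frac1n\sum_{k=1}^n\operatorname{sgn}(y_k-Ty_k)\to0 \tag{2.1}$$
imply $Tq=q$. Both limits are taken in norm.

This condition is modelled on the convex regularization of discontinuous vector fields [12]. It depends only on the directions of the displacements $y-Ty$, and not on their lengths.

**Lemma 2.4.** *A mapping $T:C\to C$ is directionally closed in each of the following cases:*

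(a) *$T$ is demicontinuous;*

(b) *$T$ is closed, $F(T)\neq\emptyset$, and (1.2) holds with some $\kappa>0$;*

(c) *$T$ is quasi-nonexpansive, and $F(T)$ has an interior point relative to the closed affine hull of $C$;*

(d) *$T$ is quasi-nonexpansive and $H_1=\mathbb R$.*

*Proof.* Suppose that $y_n\to q$ and $Tq\ne q$, and put $e_n=\operatorname{sgn}(y_n-Ty_n)$. It suffices to find $v$ with $\liminf\langle e_n,v\rangle>0$, since this rules out (2.1).

In case (a), the sequence $y_n-Ty_n$ is bounded and converges weakly to $q-Tq\neq0$. Take $v=q-Tq$.

In case (b), closedness gives $\liminf\|y_n-Ty_n\|>0$. For $p\in F(T)$, inequality (1.2) gives
$$\langle e_n,q-p\rangle\ge\kappa\|y_n-Ty_n\|-\|y_n-q\|. \tag{2.2}$$
Take $v=q-p$.

In cases (c) and (d), every $p\in F(T)$ satisfies $\|q-p\|\ge\frac12\|q-Tq\|$. Thus $y_n\notin F(T)$ and $\|e_n\|=1$ for large $n$. In case (c), let $p$ be a relative interior point of $F(T)$. There is $\delta>0$ with $p+\delta e_n\in F(T)$ for all $n$, so $\langle e_n,y_n-p\rangle\ge\delta$ for large $n$. In case (d), any $p\in F(T)$ satisfies $e_n=\operatorname{sgn}(q-p)$ for large $n$. In both cases take $v=q-p$. ∎

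The remaining two lemmas are needed only for the negative results. The first uses a curve of the kind familiar from the examples of Genel and Lindenstrauss [14] and Hundal [16].

**Lemma 2.5.** *Every infinite-dimensional Hilbert space contains*

(a) *an injective $1$-Lipschitz curve $\omega(t)$, $t\geq0$, with $\|\omega(t)\|=1$ and $\omega(t)\rightharpoonup0$ as $t\to\infty$;*

(b) *a sequence $\xi_0=0,\xi_1,\xi_2,\dots$ in the unit ball that has no convergent subsequence and satisfies $\xi_{m+1}-\xi_m\perp\xi_m$ for all $m$.*

*Proof.* Take an orthonormal sequence $v_0,v_1,\dots$ and put
$$\omega(j\pi/2+t)=(\cos t)v_j+(\sin t)v_{j+1},\qquad 0\le t\le\pi/2,\ j\geq0.$$
This proves (a).

Divide $[j\pi/2,(j+1)\pi/2]$ into $2^{j+1}$ equal parts. List all division points as $t_1<t_2<\cdots$, and put $\phi_m=t_{m+1}-t_m$. Then $\phi_m\le\pi/4$ and $\sum\phi_m^2<\infty$. For $m\geq1$ let $\xi_m=\omega(t_m)\prod_{i\ge m}\cos\phi_i$. We have $\langle\xi_{m+1},\xi_m\rangle=\|\xi_m\|^2$, $\|\xi_m\|\uparrow1$ and $\xi_m\rightharpoonup0$, which proves (b). ∎

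**Lemma 2.6.** *Let $\{y_n\}$ be a sequence of distinct points of a Hilbert space $H$ with no convergent subsequence. Let $y_n'\ne y_n$ and $\|y_n'\|\le\|y_n\|$. Then there is a quasi-nonexpansive $C^\infty$ mapping $T:H\to H$ with $F(T)=\{0\}$ and $Ty_n=y_n'$ for all $n$.*

*Proof.* The assumptions force $y_n\ne0$. The linear operator $R_ny=\langle y,y_n\rangle y_n'/\|y_n\|^2$ has norm at most one and sends $y_n$ to $y_n'$. Choose pairwise disjoint closed balls $B_n$ centred at $y_n$, with positive radii tending to zero, such that $R_ny\ne y$ on $B_n$. This family is locally finite because $\{y_n\}$ has no convergent subsequence.

Choose $C^\infty$ functions $\chi_n:H\to[0,1]$ supported in $B_n$ with $\chi_n(y_n)=1$, and put $Ty=\sum_n\chi_n(y)R_ny$. Then $T$ is $C^\infty$, $Ty_n=y_n'$ and $\|Ty\|\le\|y\|$. A nonzero fixed point would lie in some $B_n$ and satisfy $\chi_n(y)=1$ and $R_ny=y$, which is impossible. ∎

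## 3. Main results

Fix $u\in H_1$, $\tau>0$, $\kappa\ge0$ and sets $\mathcal M_n\subset\{1,\dots,n\}$. We allow tolerances $\delta_n\geq0$ and error vectors $\zeta_n^i$ with $\|\zeta_n^i\|\le\delta_n$. The exact algorithm has $\delta_n=0$.

**Algorithm.** Start with $x_0=x_1=u$ and $d_0^1=\dots=d_0^N=0$. For $n\ge1$ and $i=1,\dots,N$, compute
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n^i=P_C\big(w_n-\frac\tau n d_{n-1}^i+\zeta_n^i\big),\\
r_n^i=\|y_n^i-T_iy_n^i\|,\qquad e_n^i=\operatorname{sgn}(y_n^i-T_iy_n^i),\qquad d_n^i=d_{n-1}^i+e_n^i,
\end{cases}\tag{3.1}$$
and
$$\begin{aligned}
h_n&=(I-J)w_n+(I-G_CP_C)w_n+D^*(I-G_QP_Q)Dw_n,\\
\rho_n&=\big(\|(I-J)w_n\|^2+\|(I-G_CP_C)w_n\|^2+\|(I-G_QP_Q)Dw_n\|^2\big)^{1/2}.
\end{aligned}$$
Define the following subsets of $H_1$:
$$\begin{aligned}
K_n^0&=\{z:\langle h_n,w_n-z\rangle\ge\tfrac12\rho_n^2\},\\
K_n^i&=\{z:\langle e_n^i,y_n^i-z\rangle\ge\kappa r_n^i-\delta_n\},\\
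W_n&=\{z:\langle u-x_n,z-x_n\rangle\le0\}.
\end{aligned}$$
The *candidates* at step $n$ are $K_n^0,\dots,K_n^N$ and the sets $W_j$ with $j\in\mathcal M_n$. Let $K_n$ be a candidate farthest from $x_n$. Stop if $W_n\cap K_n=\emptyset$. Otherwise put
$$x_{n+1}=P_{W_n\cap K_n}u. \tag{3.2}$$

If $x_n\in K_n$, then $x_{n+1}=x_n$. Otherwise Lemma 2.2 writes (3.2) as $x_{n+1}=\alpha_nu+(1-\alpha_n)x_n-\eta_nv_n$, where $v_n$ is the outer unit normal of $K_n$. Thus (3.2) is an anchored step with explicitly computed coefficients, although $\alpha_n$ may be negative.

**Theorem 3.1.** *Let $C,Q,D,G_C,G_Q,f$ and $\Gamma$ be as in Section 1. Let $T_1,\dots,T_N:C\to C$ be directionally closed and satisfy (1.2) with the constant $\kappa\ge0$. Suppose that*

(i) *$\theta:=\sup_n|\theta_n|<\infty$ and $\delta_n\to0$;*

(ii) *for infinitely many $j$ there is $L_j$ such that every block of $L_j$ consecutive positive integers contains an $n$ with $j\in\mathcal M_n$.*

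*Then the following statements hold for (3.1)–(3.2).*

(a) *If $\Gamma\ne\emptyset$, then $\Gamma$ is closed and convex, the algorithm does not stop, and $\{x_n\}$ converges strongly to $P_\Gamma u$.*

(b) *If $\Gamma=\emptyset$, then the algorithm stops or $\|x_n\|\to\infty$.*

(c) *If $\Gamma\neq\emptyset$ and $R=\operatorname{dist}(u,\Gamma)$, then $\sum_n\rho_n^2\le4(2+\|D\|^2)(1+\theta)^2R^2$, and for all $i$ and $n$,*
$$\frac\kappa n\sum_{k=1}^nr_k^i\le\frac{(1+\theta)R}{\sqrt n}+\frac{\tau(1+\ln n)}{2n}+\frac2n\sum_{k=1}^n\delta_k .$$

*Proof.* **Step 1: all the sets contain $\Gamma$.** Let $p\in\Gamma$. The nonexpansive mappings $J$ and $G_CP_C$ fix $p$, and $G_QP_Q$ fixes $Dp$. Adding the three corresponding inequalities (1.2), each with constant $\frac12$, gives $p\in K_n^0$. Inequality (1.2) for $T_i$ gives $p\in K_n^i$.

We have $W_1=H_1$. If $p\in W_j$ for all $j\le n$, then $p\in W_n\cap K_n$. Hence $x_{n+1}$ is defined, and the characterization of the projection gives $p\in W_{n+1}$. By induction, if $\Gamma\ne\emptyset$, the algorithm does not stop and
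$$\langle u-x_n,p-x_n\rangle\le0,\qquad\|x_n-u\|\le\|p-u\|\qquad(p\in\Gamma,\ n\ge1). \tag{3.3}$$

**Step 2: the steps are square summable.** Suppose that the algorithm does not stop, and put $s_n=\|x_{n+1}-x_n\|$, so that $s_0=0$. Since $x_{n+1}\in W_n$,
$$\|x_{n+1}-u\|^2\ge\|x_n-u\|^2+s_n^2 .$$
Thus $\|x_n-u\|$ increases to a limit $R_*\le\infty$. Until the end of Step 5 we assume that $R_*<\infty$, but not that $\Gamma\neq\emptyset$.

Then $\sum s_n^2\le R_*^2$. With $\varepsilon_n=s_n+\theta s_{n-1}$, it follows that
$$\sum_n\varepsilon_n^2\le(1+\theta)^2R_*^2. \tag{3.4}$$
Since $x_{n+1}\in K_n$ and $K_n$ is a farthest candidate, every candidate $K$ at step $n$ satisfies
$$\operatorname{dist}(x_n,K)\le s_n,\qquad\operatorname{dist}(w_n,K)\le\varepsilon_n. \tag{3.5}$$

**Step 3: $\{x_n\}$ is a Cauchy sequence.** Fix an index $j$ as in (ii). For each $n$, the set $W_j$ is a candidate at one of the steps $n,\dots,n+L_j-1$. By (3.5),
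$$\operatorname{dist}(x_n,W_j)\le s_n+\dots+s_{n+L_j-1}\to0 .$$
Hence $\limsup_n\langle u-x_j,x_n-x_j\rangle\le0$. The identity
$$\|x_n-x_j\|^2=\|x_n-u\|^2-\|x_j-u\|^2+2\langle u-x_j,x_n-x_j\rangle$$
now yields
$$\limsup_{n\to\infty}\|x_n-x_j\|^2\le R_*^2-\|x_j-u\|^2 .$$
There are arbitrarily large such $j$, so the right side can be made arbitrarily small. Thus $x_n$ converges strongly to some $q$, and so does $w_n$.

**Step 4: $q\in\Omega\cap\operatorname{argmin}f$.** By (3.5) for $K_n^0$ and the Cauchy–Schwarz inequality,
$$\tfrac12\rho_n^2\le\|h_n\|\varepsilon_n\le\sqrt{2+\|D\|^2}\,\rho_n\varepsilon_n .$$
Therefore
$$\rho_n\le2\sqrt{2+\|D\|^2}\,\varepsilon_n\to0. \tag{3.6}$$
By continuity, $q=Jq$, $q=G_CP_Cq$ and $Dq=G_QP_QDq$. In particular $q\in C$ and $Dq\in Q$, and so $q\in\Omega\cap\operatorname{argmin}f$.

**Step 5: $q\in F(T_i)$.** Fix $i$ and omit it from the notation. Put $\tilde w_n=w_n-\frac\tau nd_{n-1}+\zeta_n$. Since $y_n=P_C\tilde w_n$ and $Ty_n\in C$, we have $\langle e_n,\tilde w_n-y_n\rangle\ge0$. By (3.5), there is $z\in K_n^i$ with $\|w_n-z\|\le\varepsilon_n$. Thus
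$$\kappa r_n-\delta_n\le\langle e_n,y_n-z\rangle\le\langle e_n,\tilde w_n-z\rangle\le\varepsilon_n+\delta_n-\frac\tau n\langle e_n,d_{n-1}\rangle .$$
As $2\langle e_n,d_{n-1}\rangle\ge\|d_n\|^2-\|d_{n-1}\|^2-1$, we obtain
$$\kappa r_n+\frac\tau{2n}\big(\|d_n\|^2-\|d_{n-1}\|^2\big)\le\varepsilon_n+2\delta_n+\frac\tau{2n}. \tag{3.7}$$
Discard $\kappa r_n$, multiply by $2n/\tau$ and sum. This gives
$$\frac{\|d_n\|^2}{n^2}\le\frac1n+\frac2{\tau n}\sum_{k=1}^n(\varepsilon_k+2\delta_k)\to0 .$$
Consequently $\frac1n\sum_{k\le n}e_k=d_n/n\to0$. It also follows that $\tilde w_n\to q$, so $y_n\to P_Cq=q$. Directional closedness gives $Tq=q$.

**Step 6: proof of (a) and (b).** We have shown that every bounded infinite run converges to a point $q\in\Gamma$. Together with the monotonicity of $\|x_n-u\|$, this proves (b).

If $\Gamma\ne\emptyset$, the run is infinite and bounded by Step 1. Passing to the limit in (3.3) gives $\langle u-q,p-q\rangle\le0$ for all $p\in\Gamma$. Hence $q$ is the projection of $u$ onto the closed convex hull of $\Gamma$. Since $q\in\Gamma$ and $u$ is arbitrary, this hull equals $\Gamma$. This proves (a) and shows that $R_*=R$.

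**Step 7: proof of (c).** The first estimate follows from (3.4) and (3.6). Since $d_0=0$, summation by parts gives
$$\sum_{k=1}^n\frac{\|d_k\|^2-\|d_{k-1}\|^2}k\ge0 .$$
Now sum (3.7), and use $\sum_{k\le n}\varepsilon_k\le(1+\theta)R\sqrt n$ and $\sum_{k\le n}1/k\le1+\ln n$. ∎

**Remark 3.2.** Choose any positive integers $j_0<j_1<\cdots$. If $n$ is an odd multiple of $2^k$, put $\mathcal M_n=\{j_k\}$ when $j_k\le n$, and $\mathcal M_n=\emptyset$ otherwise. Then (ii) holds, and each step compares at most $N+2$ candidates. Apart from the current working vectors, only the iterates $x_{j_k}$ with $j_k\le n$ must be stored. Their number grows as slowly as one wishes.

Theorem 3.1 and Lemma 2.4 have the following consequences. In both, conditions (i) and (ii) are assumed.

**Corollary 3.3.** *Let $T_1,\dots,T_N:C\to C$ be quasi-nonexpansive and let $\Gamma\ne\emptyset$. Suppose that, for each $i$, either $T_i$ is closed or $F(T_i)$ has an interior point relative to the closed affine hull of $C$. Then (3.1)–(3.2), with $\kappa=\frac12$, converges strongly to $P_\Gamma u$.*

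Demiclosed mappings are closed, so this includes the setting in which the proof in [1] is carried out. The set $\Gamma$ itself need not have an interior point.

**Corollary 3.4.** *Let $T_1,\dots,T_N:C\to C$ be demicontinuous and quasi-pseudocontractive, and let $\Gamma\neq\emptyset$. Then (3.1)–(3.2), with $\kappa=0$, converges strongly to $P_\Gamma u$.*

For a demicontinuous pseudocontraction of a bounded closed convex set, a strongly convergent explicit iteration goes back to Bruck [5]. Corollary 3.4 requires neither boundedness of $C$ nor monotonicity of $I-T_i$.

We turn to the converses. By the *fixed point case* we mean that $H_2=Q=H_1$, $D=I$, $f=0$ and $A=B=\bar A=\bar B=0$. Then $\Gamma=\bigcap_iF(T_i)$, and $K_n^0=H_1$ whenever $w_n\in C$. When $N=1$ we omit the superscript on $y_n,r_n,e_n,d_n$ and $\zeta_n$.

**Theorem 3.5.** *Consider the fixed point case with $N=1$. Let $T:C\to C$ satisfy (1.2), with $F(T)\ne\emptyset$. Fix $\tau>0$, a bounded sequence $\{\theta_n\}$ and sets $\mathcal M_n$ satisfying (ii). Then (3.1)–(3.2) converges to a fixed point of $T$ for every $u$ and all errors with $\|\zeta_n\|\le\delta_n\to0$ if and only if $T$ is directionally closed.*

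*Proof.* Sufficiency is contained in Theorem 3.1. Conversely, suppose that (2.1) holds with $Tq\ne q$. Put $e_n=\operatorname{sgn}(y_n-Ty_n)$ and $r_n=\|y_n-Ty_n\|$.

Inequality (2.2) uses only (1.2), and it shows that the Cesàro means of the nonnegative numbers $\kappa r_n$ tend to zero. Hence $\kappa r_n\to0$ outside a set of indices of density zero. Deleting those terms preserves (2.1), because $\|e_n\|\le1$. We may therefore assume that $\kappa r_n\to0$.

Put $d_n=e_1+\dots+e_n$, $u=q$, and
$$\zeta_n=y_n-q+\frac\tau nd_{n-1},\qquad\delta_n=\|\zeta_n\|+\|y_n-q\|+\kappa r_n .$$
Then $\delta_n\to0$. Suppose inductively that $x_0=\dots=x_n=q$ and that the earlier evaluation points were $y_1,\dots,y_{n-1}$. Then (3.1) produces the point $y_n$. The choice of $\delta_n$ gives $q\in K_n^1$, and every other candidate equals $H_1$. Hence $x_{n+1}=q$. The sequence thus remains at $q\notin F(T)$. ∎

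A *storage rule* selects, at each step $n$, a set $\mathcal S_n\subset\mathcal S_{n-1}\cup\{n\}$, where $\mathcal S_0=\emptyset$. The selection is an arbitrary deterministic function of the vectors computed so far. We call the rule *forgetful* if, along every infinite sequence of data, only finitely many indices stay in $\mathcal S_n$ permanently. Every rule with bounded $|\mathcal S_n|$ is forgetful, however it adapts to the data. So is the rule that keeps each index $j$ until step $2^j$.

**Theorem 3.6.** *Consider the fixed point case with $C=H_1=\ell_2$ and $N=1$. Let $\|u\|=1$, $\kappa=\frac12$, $\tau>0$ and $\delta_n=0$, and let $\{\theta_n\}$ be bounded and nonnegative. For every forgetful storage rule there is a quasi-nonexpansive $C^\infty$ mapping $T$ with $F(T)=\{0\}$ that has the following property. For any choice of $\mathcal M_n\subset\mathcal S_n$, the sequence generated by (3.1)–(3.2) has no strongly convergent subsequence, and $\inf_n\langle x_n,u\rangle>0$.*

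*Proof.* We construct a run by prescribing the values $y_n'$ returned at the points $y_n$, and then apply Lemma 2.6.

Round $k$ consists of steps $2k-1$ and $2k$. At the start of round $k$, call an earlier round *remembered* if one of its steps belongs to $\mathcal S_{2k-2}$. Put
$$I_k=\{k\}\cup\{l,\,l+1:\text{ round }l\text{ is remembered at the start of round }k\}.$$
Then $I_k\subset\{1,\dots,k\}$ and $I_{k+1}\subset I_k\cup\{k+1\}$. The set $I_k$ is determined by the earlier rounds, so Steps 1 and 2 below are carried out together by induction on $k$.

**Step 1: an auxiliary sequence.** Decompose $u^\perp$ into mutually orthogonal infinite-dimensional subspaces $E_0,E_1,\dots$. Choose an orthonormal sequence $\{g_k\}_{k\ge1}$ in $E_0$. For each $\nu\ge1$, choose a sequence $\{\xi_m^\nu\}$ in $E_\nu$ as in Lemma 2.5(b). We define counters $m_\nu(k)$, starting from $m_\nu(1)=0$, and put
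$$b_k=\sum_{i<k}2^{-i}g_i+\sum_{\nu\ge1}2^{-\nu}\xi^\nu_{m_\nu(k)}.$$
Thus $b_1=0$ and $\|b_k\|\le1$.

Call $\nu$ *free* in round $k$ if $m_\nu(l)\in\{0,m_\nu(k)\}$ for every $l\in I_k$. In round $k$, increase the counter of the least free index by one and leave the others unchanged. A free index exists because only finitely many counters are nonzero.

By Lemma 2.5(b) and the definition of freeness, $b_{k+1}-b_k\perp b_l$ for all $l\in I_k$. Induction therefore gives
$$\langle b_k,b_l\rangle=\langle b_{k+1},b_l\rangle=\|b_l\|^2\qquad(l\in I_k).$$
Put $t_k=(1+\|b_k\|^2)^{-1}\in[\frac12,1]$ and $z_k=t_k(u+b_k)$. Then $z_1=u$ and $\langle z_k,u\rangle=\|z_k\|^2=t_k$. Moreover,
$$z_k\perp u-z_l\quad(l\in I_k),\qquad z_{k+1}\perp u-z_l\quad(l\in I_k\cup\{k+1\}). \tag{3.8}$$
The $g_k$-components show that $z_k\neq z_{k+1}$. Write $z_k-z_{k+1}=\sigma_kv_k$ with $\sigma_k>0$ and $\|v_k\|=1$. By (3.8),
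$$v_k\perp z_{k+1},\qquad\langle v_k,z_k\rangle=\sigma_k,\qquad\sigma_k^2=t_k-t_{k+1}.$$
In particular, $t_k$ decreases and $\sigma_k\to0$.

**Step 2: the run.** We show that round $k$ starts with $x_{2k-2}=x_{2k-1}=z_k$ and $d_{2k-2}=0$. This is true for $k=1$. In both steps of round $k$, prescribe the reflection
$$y_n'=y_n-2\langle v_k,y_n\rangle v_k.$$
Note that $W_j=\{z:\langle u-z_l,z\rangle\le0\}$ whenever $x_j=z_l$.

At step $n=2k-1$ we have $y_n=z_k$, $e_n=v_k$ and $K_n^1=\{z:\langle v_k,z\rangle\le0\}$. This set excludes $z_k$. By (3.8), every $W_j$ with $j\in\mathcal S_n$ contains $z_k$. Hence $K_n=K_n^1$. The point $z_{k+1}$ satisfies the inequalities defining $W_n$ and $K_n$ with equality, and
$$u-z_{k+1}=(u-z_k)+\sigma_kv_k .$$
It follows that $x_{2k}=z_{k+1}$.

At step $n=2k$ we have $y_n=z_{k+1}-c_kv_k$, where $c_k=\theta_{2k}\sigma_k+\tau/(2k)>0$. Thus $e_n=-v_k$, $d_n=0$ and $K_n^1=\{z:\langle v_k,z\rangle\ge0\}$. By (3.8), all candidates contain $z_{k+1}$. Hence $x_{2k+1}=z_{k+1}$, which completes the induction.

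**Step 3: some counter is unbounded.** Call $l$ *permanent* if $l\in I_k$ for all $k\ge l$. In that case a step of round $l-1$ or round $l$ is stored permanently. Since the rule is forgetful, only finitely many $l$ are permanent.

Suppose that every counter is bounded, and fix $\nu$. From some round $k_0$ on, no counter with index at most $\nu$ changes. So $\nu$ is not free in any round $k\ge k_0$. For each such $k$, the set $I_k$ contains an $l$ with $0<m_\nu(l)<m_\nu(k_0)$, and necessarily $l<k_0$. One of these finitely many $l$ belongs to infinitely many $I_k$ and is therefore permanent.

Thus every $\nu$ satisfies $m_\nu(l)>0$ for some permanent $l$. This is impossible, because there are finitely many permanent $l$ and each has finitely many nonzero counters.

**Step 4: the mapping.** For an unbounded counter $\nu$, the $E_\nu$-component of $b_k$ has no convergent subsequence. Since $t_k$ has a positive limit and $c_k\to0$, neither $\{z_k\}$ nor $\{y_n\}$ has a convergent subsequence.

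The points $y_n$ are distinct. Indeed, $y_1=u$ has no component in $E_0$, while $y_{2k}$ and $y_{2k+1}$ are different points whose last nonzero $g$-coordinate is the $k$th. Also $y_n'\ne y_n$ and $\|y_n'\|=\|y_n\|$. Lemma 2.6 supplies a mapping $T$ that produces this run. Finally, $\langle z_k,u\rangle=t_k\ge\frac12$. ∎

**Remark 3.7.** Suppose that step $n$ belongs to round $k$ and that $j\in\mathcal S_n$ belongs to round $l$. Then (3.8) gives $z_{k+1}\perp v_l$, so $x_{n+1}\in W_j\cap K_j^1$. The run is therefore unchanged if $u$ is projected onto the intersection of $W_n\cap K_n^1$ with all the stored sets $W_j$ and $K_j^1$.

The proof also applies when $\tau=\theta_n=0$, with each round consisting only of its first step. Hence Haugazeau's method, and every forgetful truncation of the shrinking projection method of this form, fails for some smooth quasi-nonexpansive mapping. We make no lower-bound claim on the storage of methods of other forms.

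## 4. An application and examples

### 4.1. The split feasibility problem

Let $\varphi:H_1\to\mathbb R$ and $\psi:H_2\to\mathbb R$ be continuous and quasiconvex. Consider (1.1) for their zero sublevel sets, with solution set
$$\Pi=\{x\in H_1:\varphi(x)\le0,\ \psi(Dx)\le0\}.$$
Relaxed CQ methods usually assume that the functions are convex and that their subdifferentials are bounded on bounded sets [18]. The quasiconvex feasibility methods of [8] use Hölder constants. We need neither assumption, nor a Slater point.

Assume that $\Pi\neq\emptyset$, and put $\varphi_1=\varphi$ and $\varphi_2=\psi\circ D$. If $\varphi_i(y)\le0$, let $v_i(y)=0$. Otherwise choose a unit vector $v_i(y)$ such that
$$\langle v_i(y),z-y\rangle\le0\quad\text{whenever}\quad\varphi_i(z)<\varphi_i(y). \tag{4.1}$$
Such a vector exists because the strict sublevel set is nonempty, open and convex and does not contain $y$. For a convex function, any normalized subgradient will do.

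**Theorem 4.1.** *Let $\varphi$ and $\psi$ be continuous and quasiconvex, with $\Pi\ne\emptyset$. Apply (3.1)–(3.2) in the fixed point case with $C=H_1$, $N=2$, $T_i=I-v_i$ and $\kappa=0$. Under conditions (i) and (ii) of Theorem 3.1, the sequence $\{x_n\}$ converges strongly to $P_\Pi u$.*

*Proof.* We have $F(T_i)=\{\varphi_i\le0\}$, and (4.1) gives (1.2) with $\kappa=0$.

Suppose that $y_n\to q$ and $\varphi_i(q)>0$, and take $p\in\Pi$. There is $\delta>0$ such that $\varphi_i<\frac12\varphi_i(q)$ on the closed ball of radius $\delta$ about $p$. For large $n$ we have $\varphi_i(y_n)>\frac12\varphi_i(q)$. Taking $z=p+\delta v_i(y_n)$ in (4.1) gives $\langle v_i(y_n),y_n-p\rangle\ge\delta$. Thus $\liminf\langle v_i(y_n),q-p\rangle\ge\delta$, which rules out (2.1).

Both mappings are therefore directionally closed, and Theorem 3.1 applies. ∎

### 4.2. Examples

All three examples concern the fixed point case with $C=H_1$ and one mapping $T$. With $\theta_n=0$, scheme (1.4) becomes
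$$x_{n+1}=\alpha_nu+(1-\alpha_n)x_n-\gamma_n\lambda_n(x_n-Tx_n). \tag{4.2}$$

**Example 4.2.** On $\mathbb R$, let $Tx=0$ for $x\le1$ and $Tx=1$ for $x>1$. Then $T$ is quasi-nonexpansive and $F(T)=\{0\}$. Take $u=x_1=2$.

In (4.2), if $x_n>1$, then $x_{n+1}$ is a convex combination of $2$, $x_n$ and $1$, with weight $\gamma_n\lambda_n<1$ on the last point. Hence $x_n>1$ for all $n$, for every admissible choice of the weights.

The shrinking projection method with the cuts $\{z:|z-Tx_n|\le|z-x_n|\}$ gives $x_{n+1}=(x_n+1)/2$. It converges to $1\notin F(T)$.

The exact algorithm (3.1)–(3.2), with $\tau=1$, $\kappa=\frac12$ and $\theta_n=0$, gives
$$x_1=2,\quad x_2=\tfrac32,\quad x_3=x_4=\tfrac12,\quad x_5=\tfrac18,\ \dots$$
It converges to $0$ by Lemma 2.4(d) and Theorem 3.1.

**Example 4.3.** Smoothness of $T$ does not rescue (1.4). Suppose that $0<\alpha_n\le\frac38\gamma_n\lambda_n$ and $\sum\alpha_n=\infty$. For instance, take $\gamma_n=\lambda_n=\frac12$ and $\alpha_n=1/(n+10)$.

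Let $u\in\ell_2$ be a unit vector, and let $\omega$ be the curve of Lemma 2.5(a) in $u^\perp$. Put
$$x_n=\frac u2+\frac14\,\omega\Big(\sum_{k<n}\alpha_k\Big),\qquad g_n=\frac{\alpha_n(u-x_n)+x_n-x_{n+1}}{\gamma_n\lambda_n},\qquad c_n=\frac{\alpha_n}{\gamma_n\lambda_n}.$$
We have $\langle u-x_n,x_n\rangle=\frac3{16}$. Since all the $x_n$ have the same norm, $\langle x_n-x_{n+1},x_n\rangle\ge0$. Also $\|u-x_n\|=\sqrt5/4$ and $\|x_n-x_{n+1}\|\le\alpha_n/4$. Therefore
$$\langle g_n,x_n\rangle\ge\tfrac3{16}c_n>0,\qquad\|g_n\|\le c_n\le\tfrac38 .$$
It follows that $g_n\neq0$ and $\|x_n-g_n\|\le\|x_n\|$.

The points $x_n$ are distinct and have no convergent subsequence. Lemma 2.6 gives a quasi-nonexpansive $C^\infty$ mapping with $Tx_n=x_n-g_n$ and $F(T)=\{0\}$. The sequence $\{x_n\}$ satisfies (4.2) and converges weakly to $u/2\notin F(T)$. Corollary 3.3 applies to this same mapping.

**Example 4.4.** Some hypothesis beyond quasi-nonexpansiveness is needed for every deterministic method that accesses $T$ through its values.

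For $(\xi,\eta)\in\mathbb R^2$, define $T_{\xi,\eta}(s,\eta)=(\xi,\eta)$. For $t\ne\eta$, define
$$T_{\xi,\eta}(s,t)=\big(s,\ t-2^k\operatorname{sgn}(t-\eta)\big),$$
where $k$ is the largest integer with $2^k\le|t-\eta|$. This mapping is quasi-nonexpansive, and its only fixed point is $(\xi,\eta)$.

Consider a method whose evaluation points and outputs are determined by the finitely many values it has received so far. There are only countably many finite strings of displacements of the form $(0,\pm2^k)$. They lead to only countably many possible evaluation points. Choose $\eta$ different from the second coordinates of all these points.

The method then never evaluates $T_{\xi,\eta}$ on the line $t=\eta$, so its run does not depend on $\xi$. It can converge to the fixed point for at most one value of $\xi$.

## 5. Conclusion

We have proved strong convergence of an inertial anchored method to the nearest common solution of a split general system of variational inequalities, a convex minimization problem and fixed point problems for directionally closed quasi-pseudocontractive mappings. Two devices replace demiclosedness: shifting each evaluation point by an average of earlier unit displacements, and revisiting a sparse set of earlier iterates. Theorems 3.5 and 3.6 show, under their stated assumptions, that this method can dispense with neither directional closedness nor the permanent storage of infinitely many iterates. Our quantitative estimates concern residuals only, and no rate for $\|x_n-P_\Gamma u\|$ is claimed.

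## References

1. H. A. Abass, K. O. Aremu, L. O. Jolaoso, O. T. Mewomo, An inertial forward-backward splitting method for approximating solutions of certain optimization problems, J. Nonlinear Funct. Anal. 2020 (2020), Article ID 6.
2. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.
3. H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248–264.
4. D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956), 1–8.
5. R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974), 114–126.
6. L. C. Ceng, C. Y. Wang, J. C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008), 375–390.
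7. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.
8. Y. Censor, A. Segal, Algorithms for the quasiconvex feasibility problem, J. Comput. Appl. Math. 185 (2006), 34–50.
9. S. S. Chang, L. Wang, L. J. Qin, Split equality fixed point problem for quasi-pseudo-contractive mappings with applications, Fixed Point Theory Appl. 2015 (2015), Article 208.
10. Q. L. Dong, H. B. Yuan, Y. J. Cho, Th. M. Rassias, Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings, Optim. Lett. 12 (2018), 87–102.
11. J. N. Ezeora, H. A. Abass, C. Izuchukwu, Strong convergence of an inertial-type algorithm to a common solution of minimization and fixed point problems, Mat. Vesnik 71 (2019), 338–350.
12. A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
13. J. Garcia Falset, E. Llorens-Fuster, G. Marino, A. Rugiano, On strong convergence of Halpern's method for quasi-nonexpansive mappings in Hilbert spaces, Math. Model. Anal. 21 (2016), 63–82.
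14. A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81–86.
15. Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.
16. H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.
17. I. V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, 2001.
18. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012), 085004.
19. P. E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, Comput. Math. Appl. 59 (2010), 74–79.
20. K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003), 372–379.
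21. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), 1–17.
22. X. Qin, Y. J. Cho, S. M. Kang, Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces, J. Comput. Appl. Math. 225 (2009), 20–30.
23. K. Siriyan, A. Kangtunyakarn, Algorithm method for solving the split general system of variational inequalities problem and fixed point problem of nonexpansive mapping with application, Math. Methods Appl. Sci. 41 (2018), 7766–7788.
24. Y. Su, D. Wang, M. Shang, Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings, Fixed Point Theory Appl. 2008 (2008), Article ID 284613.
25. W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.
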